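# On the Number of States in Policy-Preserving Reductions from Stochastic Satisfiability to POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salmon and Poupart encode a stochastic satisfiability (SSAT) formula with $m$ clauses and $n$ variables as a finite horizon POMDP with $m+2$ states. We ask how many states can be saved by lengthening the horizon. We consider all reductions that assign the variables in order and preserve optimal policies, allowing arbitrary real parameters and $t$ auxiliary binary actions or observations placed anywhere. For fixed $m$, the least number of states that suffices with $t=o(\log n)$ is exactly $m+1$ (it is $m+1$ or $m+2$ if transitions may not depend on observations). Below this threshold we determine the worst-case overhead in two regimes. For bounded clause width and $3\le S\le m/\log m$ states, it is $t=\Theta(m/S)$. For fixed $S\ge3$, $m\ge S$ and clause width $w\ge(5m)^{4S}$, it is $t=\Theta(m\log w)$. The lower bounds need no complexity assumption.

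## 1 INTRODUCTION

SSAT and finite horizon planning in partially observable Markov decision processes (POMDPs) both alternate maximization with averaging. Salmon and Poupart [15] turned this resemblance into an explicit reduction. Existential variables become actions, randomized variables become observations, each clause becomes a state, and one final action collects the reward. Every policy tree keeps its value, so a POMDP solver returns a solution of the formula.

They read this reduction as a correspondence between clauses and states. One construction, however, does not show that the correspondence is forced. A belief is a real vector, and a single coordinate can hold information about many clauses. A better reduction might use far fewer states and recover that information in a few additional steps.

We study this possibility for reductions that assign the variables in order and preserve optimal policies (Definition 1). Let $S$ be the number of states and $t$ the number of additional binary moves, so that the search tree grows by a factor of $2^t$. There are four results:

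1. Every formula can be encoded with $m+1$ states and $t=1$. For fixed $m$, any $S\le m$ requires $t=\Omega(\log n)$ in the worst case.
2. Some formulas with two literals per clause require $t\ge m/(32S)-4$.
3. With clauses of logarithmic width, a similar bound holds even if we only ask that optimal POMDP policies solve the formula.
4. A construction with $3g$ states and about $(m/g)\log w+\log g$ additional moves matches the lower bounds in the two regimes stated in the abstract.

Thus, within this class, at most one of the $m+2$ states of [15] can be removed if the overhead is to depend only on $m$, however fast it may grow with $m$.

## 2 BACKGROUND

Logarithms are in base 2, and $[m]=\{1,\dots,m\}$.

### 2.1 Stochastic Satisfiability (SSAT)

A formula $\Phi$ consists of $m$ clauses over $n$ ordered Boolean variables. Each variable is existential ($\exists$) or randomized (Я). Randomized variables are independent and take both values with positive rational probability. The *width* is the largest number of literals in a clause.

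A *policy tree* $\phi$ sets each existential variable as a function of the earlier variables. Its *branches* are the assignments it can produce, and $\Pr(\phi)$ is the probability that all clauses hold. If $\Phi$ is satisfiable and purely existential, its optimal policy trees are its satisfying assignments.

### 2.2 POMDPs

We describe a non-stationary POMDP by $S$ states, an initial belief, and a finite sequence of *moves*. Each move has an outcome $c\in\{0,1\}$ and its own nonnegative $S\times S$ matrices $M_0,M_1$.

- In a **decision**, the agent chooses $c$, and the state changes according to the stochastic matrix $M_c$.
- In an **observation**, state $s$ produces outcome $c$ and next state $s'$ with probability $M_c(s,s')$.

Each move pays an unobserved reward depending on $(s,c,s')$. A policy maps histories of outcomes to decisions. On unnormalized beliefs $\beta$, written as rows, the optimal value satisfies

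$$V(\beta)=\max_c\,[\beta R_c+V'(\beta M_c)]\quad\text{or}\quad V(\beta)=\sum_c\,[\beta R_c+V'(\beta M_c)] \tag{1}$$

at decisions and observations respectively. Here $V'$ is the value after the move and $R_c$ is the vector of probability-weighted rewards.

The format of [15], with separate distributions $\Pr(s'|s,a)$ and $\Pr(o|s',a)$, corresponds to diagonal observation matrices. Our lower bounds therefore apply to it. Our constructions convert to it with twice as many states, by storing the latest observation in the state.

### 2.3 Policy-Preserving Reductions

**Definition 1.** A POMDP *for* $\Phi$ has one *main* move per variable, in order, and $t$ *auxiliary* moves placed anywhere. Existential variables are decisions. Randomized variables are observations, and both of their outcomes are possible after every possible history. The POMDP is

- **sound** if every assignment that an optimal policy produces with positive probability is a branch of an optimal policy tree;
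- **complete** if, for every optimal policy tree $\phi$, some optimal policy produces only branches of $\phi$.

It *represents* $\Phi$ if it is sound and complete. It is *exact* if the auxiliary moves come last and, for every $\phi$, the best policy that follows $\phi$ has value $\Pr(\phi)$.

An exact POMDP represents $\Phi$. The reduction of [15] is exact with $S=m+2$ and $t=1$. (In its Eq. 5, we let a clause state emit a variable absent from that clause with the variable's own distribution.)

Moves need not alternate. Padding with single-outcome steps is free, while any added two-outcome move counts as auxiliary. The definition does not restrict the precision of the parameters, the size of the rewards, or the time needed to construct the POMDP.

## 3 RELATED WORK

Hiding a random clause in the state goes back to Papadimitriou and Tsitsiklis [12], whose reduction has $O(mn)$ states. The idea recurs in later hardness proofs [5]. Salmon and Poupart [15] reach $m+2$ states with non-stationary dynamics. Encodings in the opposite direction have since been given for decentralized POMDPs [7]. We know of no earlier lower bound that trades states against additional steps in reductions from SSAT.

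The closest classical lower bounds use the rank of a Hankel matrix [2] or the dimension of a hyperplane arrangement [13]. They apply when the answer is a linear or threshold function of the belief. Auxiliary moves allow nested maxima and sums instead. Trade-offs between memory and proof length are known for annotated data streams [4], but they assume bounded error. Rewards in a POMDP can magnify arbitrarily small probabilities.

Several of our tools are borrowed. The construction in Section 4.2 combines digit packing [6], squaring by two independent copies of an automaton [14], and reservoir sampling [16]. Counts of true literals also appear in a recent hardness proof for games with one hidden bit [3]. Theorem 3 uses elements of minimum rank, as in the theory of matrix semigroups [11], and the triangular criterion for independence of polynomials [1]. Theorem 4 adapts the richness method for lopsided set disjointness [9]. Lemma 1 iterates an inequality of Weibel [17], extended in [10], and we do not count it as a contribution.

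## 4 ENCODING SSAT WITH FEWER STATES

### 4.1 SSAT ⇒ POMDP with $m+1$ States

The state *prob* of [15] is unnecessary when transitions may depend on observations.

- **States:** $c_1,\dots,c_m$ and *sat*. The initial belief is uniform on the $c_j$.
- **Main moves:** Randomized variables are drawn from their own distributions, independently of the state. State $c_j$ moves to *sat* when the assigned value satisfies clause $j$. Otherwise the state is unchanged.
- **Final decision:** *Quit* pays 0. *Claim* pays 1 in *sat* and $1-m$ in each $c_j$.

If $u$ clauses are unsatisfied, claiming has expected reward $1-u$. The better decision is therefore worth 1 on satisfying assignments and 0 on all others. This proves the following.

**Theorem 1.** *Every formula has an exact POMDP with $m+1$ states and one auxiliary move.*

### 4.2 SSAT ⇒ POMDP with $3g$ States

Suppose the width is at most $w\ge2$. Split the clauses into $g$ groups of $k=\lceil m/g\rceil$, repeating clauses if necessary. Number the clauses of each group from $0$ to $k-1$, and put

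$$\ell=\lceil\log w\rceil,\qquad B=2^\ell+1,\qquad L=B^k,\qquad J=\sum_{j=0}^{k-1}B^j,\qquad N=n+k\ell .$$

- **States:** A group $i\in[g]$ and an unordered pair of signs $\xi,\xi'\in\{-1,1\}$. The group is initially uniform and never changes.
- **Register:** The distribution of the signs stores an integer. The $\tau$-th *update*, with increment $\delta\in[-L,L]$, treats the two signs independently. It redraws each with probability $1/\tau$, from the distribution with mean $\delta/L$.
- **Main moves:** Randomized variables are drawn as in Section 4.1. Each main move is an update. Its increment is the sum of $B^j$ over the clauses $j$ of group $i$ that the assigned value satisfies.
- **Commitment:** The agent may *claim*, earning 1. It may instead *quit*, earning 0 and independently redrawing both signs with mean $J/(nL)$.
- **Challenge:** The group is revealed in $\lceil\log g\rceil$ observations.
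- **Response:** In $k\ell$ decisions, the agent spells out $e_0,\dots,e_{k-1}\in\{0,\dots,2^\ell-1\}$. Choosing $c$ as the bit of weight $2^a$ in $e_j$ is an update with increment $-c\,2^aB^j$.
- **Final reward:** $-g\,(NL\xi-J)(NL\xi'-J)$.

The response asserts that clause $j$ has exactly $e_j+1$ true literals. For example, take $(x_1\vee x_2)\wedge(\neg x_1\vee x_3)$ and $g=1$, so that $B=3$ and $J=4$.

| Assignment | True literals | Register | Best response | Value of claiming |
|---|---|---|---|---|
| $(1,1,1)$ | $(2,1)$ | 5 | $(1,0)$ | $1-(5-1-4)^2=1$ |
| $(1,1,0)$ | $(2,0)$ | 2 | $(0,0)$ | $1-(2-0-4)^2=-3$ |

**Theorem 2.** *Let $1\le g\le m$ and $w\ge2$. Every formula of width at most $w$ has an exact POMDP, constructible in polynomial time, with $3g$ states and*

$$t=1+\lceil\log g\rceil+\lceil m/g\rceil\lceil\log w\rceil .$$

The proofs of this and the remaining theorems are in Appendix A.

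## 5 LOWER BOUNDS

### 5.1 The Threshold at $m+1$ States

Consider the purely existential formula

$$W_{m,w}=\bigwedge_{j=1}^m\,(x_{1,j}\vee\dots\vee x_{w,j}).$$

Its $n=mw$ variables are ordered in $w$ *rounds*, with round $a$ consisting of $x_{a,1},\dots,x_{a,m}$.

After any prefix, only $m$ bits matter: which clauses are already satisfied. The difficulty lies in updating these bits linearly. In Section 4.1, satisfying a new clause lowers the rank of the accumulated transition matrix. With at most $m$ states, the rank cannot drop once per clause, so some clause must be processed invertibly. An invertible process retains information about how the clause was satisfied. The auxiliary moves must then give many different satisfying histories exactly the same value.

**Theorem 3.** *Let $S\le m$ and $w\ge(5m)^{4S}$. If a POMDP with $S$ states and $t$ auxiliary moves represents $W_{m,w}$, then*

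$$t\ \ge\ \frac{m\log w}{256\,S^6}-\log(2m).$$

### 5.2 Clauses of Width Two

Next consider

$$C_m=\exists x_1\cdots\exists x_m\,\exists y_1\cdots\exists y_m\ \bigwedge_{j=1}^m(x_j\vee\neg y_j).$$

Viewing $x$ and $y$ as subsets of $[m]$, this formula says that $y\subseteq x$. The agent may use early auxiliary decisions to announce information about $y$, so the belief after $x$ need not determine $x$. We show that some reachable belief must still certify a constant fraction of it.

**Theorem 4.** *If a POMDP with $S$ states and $t$ auxiliary moves represents $C_m$, then $t\ge m/(32S)-4$.*

### 5.3 Soundness Alone

The preceding bounds use completeness. Without it, a reduction could find one satisfying assignment and reward only that assignment. Randomized variables prevent this shortcut.

Let $m\ge2$ be a power of two, and let a string $y$ of $\log m$ bits name an element of $[m]$. With fair randomized variables, define

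$$\Sigma_m=\text{Я}x_1\cdots\text{Я}x_m\,\text{Я}y_1\cdots\text{Я}y_{\log m}\,\exists z\,\text{Я}u\ \ (z\vee u)\wedge\bigwedge_{j=1}^m\big(\neg z\vee x_j\vee[y\ne j]\big).$$

Here $[y\neq j]$ is a disjunction of $\log m$ literals. Insert an unused existential variable before each $x_i$ and each $y_i$, so that the quantifiers alternate as in [15].

**Theorem 5.** *If a POMDP for $\Sigma_m$ with $S$ states and $t$ auxiliary moves is sound, then $t\ge m/(2S)-2\log m-3$.*

### 5.4 Discussion

Let $t^*(m,S,w)$ be the least $t$ such that every formula with $m$ clauses and width at most $w$ has a representation with at most $S$ states and at most $t$ auxiliary moves. Theorems 1–4, with $g=\lfloor S/3\rfloor$ in Theorem 2, give the following.

**Corollary.**

1. *For fixed $m$, the least number of states that represents all $m$-clause formulas with $o(\log n)$ auxiliary moves is $m+1$.*
2. *For fixed $w\ge2$ and $3\le S\le m/\log m$, we have $t^*=\Theta(m/S)$ as $m\to\infty$.*
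3. *For fixed $S\ge3$, $m\ge S$ and $w\ge(5m)^{4S}$, we have $t^*=\Theta(m\log w)$ as $w\to\infty$.*

The threshold is abrupt. For fixed $m\ge3$, one auxiliary move suffices with $m+1$ states. Every number of states from 3 to $m$ needs $\Theta(\log n)$ auxiliary moves.

These bounds do not apply to reductions that preserve only a yes/no answer, or that reorder or re-encode the variables.

## 6 CONCLUSION

Among reductions that assign the variables in order and preserve optimal policies, the encoding of Salmon and Poupart is within one state of optimal, unless the overhead grows with the number of variables. Fewer states can be bought with a longer horizon, and we determined the price in two regimes.

Two gaps remain. When $S$ and $w$ both grow, Theorems 2 and 3 differ by a polynomial factor in $S$. With diagonal observation matrices, we have not decided whether the threshold is $m+1$ or $m+2$.

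## APPENDIX A: PROOFS

### A.1 Proof of Theorem 2

All transitions and rewards are symmetric in $\xi,\xi'$. We may therefore analyze ordered pairs, although the state records only the unordered pair.

Condition on the history and the group $i$. We claim that after $\tau\ge1$ updates the signs are independent with mean $\Delta_i/(\tau L)$, where $\Delta_i$ is the sum of the increments, except that quitting resets it to $J$. The first update redraws both signs, which gives the base case. A later update preserves independence and produces the mean

$$\frac{\tau-1}{\tau}\cdot\frac{\Delta_i}{(\tau-1)L}+\frac1\tau\cdot\frac{\delta}{L}=\frac{\Delta_i+\delta}{\tau L}.$$

No observation depends on the signs, so conditioning on observations preserves the claim. The final reward thus has conditional expectation $-g(\Delta_i-J)^2$.

After quitting, the all-zero response achieves the best possible total, which is 0.

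Suppose instead that the agent claims. Let $c_{ij}\le w$ be the number of true literals in clause $j$ of group $i$. At the end,

$$\Delta_i-J=\sum_j\big(c_{ij}-(e_j+1)\big)B^j .$$

Both $c_{ij}$ and $e_j+1$ are digits in base $B$. This integer therefore vanishes exactly when $c_{ij}=e_j+1$ for all $j$. Such a response exists exactly when every clause of group $i$ is satisfied. Otherwise every response incurs an expected penalty of at least $g$.

At the time of commitment, the group is uniform given the history. Claiming is therefore worth 1 on a satisfying assignment and at most $1-g\cdot\frac1g=0$ on any other. The randomized variables have their correct distributions, so the best policy following $\phi$ has value $\Pr(\phi)$. All new numerical parameters have $O(k\ell+\log(nm))$ bits. ∎

### A.2 A Counting Lemma

An *expression of depth 0* is an affine function. An *expression of depth $t$* is the maximum or the sum of two expressions of depth $t-1$. Adding an affine function or making an affine substitution preserves depth, and an expression of depth $t$ also has depth $t+1$. By (1), if all but $t$ moves are decisions with prescribed outcomes, the best value is an expression of depth $t$ in the belief.

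Let $D\subset\mathbb R^d$, $d\ge1$, be compact and convex with nonempty interior. A *pattern* of $f_1,\dots,f_p$ is a tuple of affine functions that agrees with $(f_1,\dots,f_p)$ on a nonempty open subset of $D$. For $p=1$ we call it a *piece*. Expressions are convex and piecewise affine, so on $D$ each is the maximum of its pieces.

**Lemma 1.** *Any $p\ge d$ expressions of depth $t$ have at most $\binom pd4^{dt}$ patterns. In particular, one such expression has at most $4^{dt}$ pieces.*

*Proof.* Write $\nu$ for the number of patterns. We first prove a form of Weibel's inequality,

$$\nu(f_1,\dots,f_p)\le\sum_{I\subseteq[p],\,|I|=d}\nu\big((f_i)_{i\in I}\big), \tag{2}$$

using the lexicographic argument from the fractional Helly theorem [8].

For a piece $\alpha$ of $f_i$, let $K_i(\alpha)$ be the set of points of $D$ where $\alpha$ exceeds every other piece of $f_i$ by at least $\varepsilon$. This set is compact and convex. Fix $\varepsilon>0$ so small that $\bigcap_iK_i(\alpha_i)\neq\emptyset$ for every pattern $(\alpha_i)$.

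Given a pattern, let $z$ be the lexicographically least point of this intersection. The set $\Lambda$ of lexicographically smaller points is convex and misses the intersection. By Helly's theorem, some $d+1$ of the sets $\Lambda,K_1(\alpha_1),\dots,K_p(\alpha_p)$ have no common point. One of them is $\Lambda$, since all the others contain $z$. So $z$ is the least point of $\bigcap_{i\in I}K_i(\alpha_i)$ for some $I$ of size $d$.

Hence $I$ and $(\alpha_i)_{i\in I}$ determine $z$. In turn, $z$ determines each $\alpha_i$ as the unique largest piece of $f_i$ at $z$. This proves (2).

Now let $\nu_t$ be the largest number of patterns of $d$ expressions of depth $t$, so $\nu_0=1$. Suppose that $a$ of the $d$ expressions are maxima and the rest are sums. Shrinking the open set that witnesses a pattern, we see that the pattern is determined by a choice of one argument in each maximum and a pattern of the resulting $2d-a$ expressions of depth $t-1$. By (2), their number is at most

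$$2^a\binom{2d-a}{d}\nu_{t-1}\le4^d\nu_{t-1}.$$

Thus $\nu_t\le4^{dt}$, and one more use of (2) gives the bound. For a single expression, add $d-1$ zero functions. ∎

### A.3 Proof of Theorem 3

We first treat invertible dynamics.

**Lemma 2.** *For $s\in[kq]$ and $c\in\{0,1\}$, let $G_s(c)$ be an invertible $r\times r$ matrix. View $z\in\{0,1\}^{kq}$ as $k$ consecutive blocks of length $q$, and put $G(z)=G_1(z_1)\cdots G_{kq}(z_{kq})$. Suppose a polynomial $H$ of degree at most $\kappa$ in the matrix entries satisfies*

$$H(G(z))=0\iff\text{every block of $z$ contains a }1 .$$

*Then $q^k\le(k\kappa+1)^{r^2}$.*

*Proof.* For $u\in[q]^k$, let $z^u$ be the word whose $j$-th block is $0^{u_j-1}1^{q-u_j+1}$. Let $z^{u,j}$ be $z^u$ with block $j$ replaced by zeros. Define

$$H_u(X)=\prod_{j=1}^kH\big(X\,G(z^u)^{-1}\,G(z^{u,j})\big).$$

Then $H_u(G(z^u))=\prod_jH(G(z^{u,j}))\ne0$.

Write $v\prec u$ if $v_j<u_j$ at the last index $j$ where they differ. This is a total order. For such $v,u,j$, cut the words just before position $u_j$ of block $j$. They take the forms

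$$z^v=ab,\qquad z^u=a'b,\qquad z^{u,j}=a'b'.$$

Cancelling the common factors gives $G(z^v)G(z^u)^{-1}G(z^{u,j})=G(ab')$.

In $ab'$, the blocks before $j$ come from $z^v$ and those after $j$ come from $z^u$. Block $j$ has a 1 at position $v_j$. So every block contains a 1, and $H_u(G(z^v))=0$.

The matrix $\big(H_u(G(z^v))\big)_{u,v}$ is thus triangular with nonzero diagonal, and the $q^k$ polynomials $H_u$ are linearly independent. They have degree at most $k\kappa$ in $r^2$ variables, so they lie in a space of dimension at most $(k\kappa+1)^{r^2}$. ∎

Now take a POMDP that represents $W_{m,w}$, with optimal value $v^*$. For an assignment $\sigma$, let $U(\sigma)$ be the best value of a policy that always plays $\sigma$. Completeness and soundness give

$$U(\sigma)=v^*\ \text{ if $\sigma$ is satisfying},\qquad U(\sigma)<v^*\ \text{ otherwise}. \tag{3}$$

**Step 1: a stretch without auxiliary moves.** Since $m\le w^{1/4}/5$ and $\log w\le4w^{1/4}$, we have $m\log w\le\sqrt w$. Also $\sqrt w\ge25$. The theorem is therefore immediate if $t+2>\sqrt w$, and we assume $t+2\le\sqrt w$. Put

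$$k=\lfloor m/S\rfloor,\qquad q=\lceil w^{1/(4S)}\rceil,\qquad Q=2kq+1 .$$

Then $Q\le5m\,w^{1/(4S)}\le w^{1/(2S)}$, so $(t+2)Q^S\le w$. Among $t+2$ disjoint stretches of $Q^S$ consecutive rounds, choose one with no auxiliary move inside it.

Consider an interval of rounds in this stretch. An assignment to its variables determines a stochastic transition matrix $M$ and a vector $R$ of expected total rewards. Its *augmented matrix* is

$$\begin{pmatrix}M&R\\0&1\end{pmatrix}.$$

Concatenating intervals multiplies their augmented matrices. The rank is $\operatorname{rank}M+1$, so it lies in $\{2,\dots,S+1\}$.

**Step 2: a scale at which the rank is stable.** Call the stretch an interval of level $S$. Split each interval of level $i\ge1$ into $Q$ equal consecutive *children* of level $i-1$. Intervals of level 0 are single rounds.

Choose $S$ disjoint groups of $k$ clauses. An assignment to an interval of level $i$ is *admissible* if all its true variables belong to clauses in groups $1,\dots,i$. Let $\rho(I)$ be the least rank of the augmented matrix of an admissible assignment to $I$. Let $\rho_i$ be the maximum of $\rho(I)$ over the intervals of level $i$.

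An admissible assignment to a child $I'$ extends by zeros to an admissible assignment to its parent $I$. Hence $\rho(I)\le\rho(I')$, and

$$S+1\ge\rho_0\ge\rho_1\ge\dots\ge\rho_S\ge2 .$$

These $S+1$ integers take at most $S$ values, so $\rho_{i-1}=\rho_i=r$ for some $i\in[S]$. Fix an interval $I$ of level $i$ with $\rho(I)=r$. Each child $I'$ satisfies $r\le\rho(I')\le\rho_{i-1}$, so $\rho(I')=r$.

**Step 3: group $i$ acts invertibly.** The interval $I$ has $2kq+1$ children. Give the odd-numbered children admissible assignments of rank $r$. These set no variable of group $i$ to true. Factor their augmented matrices as $A_sB_s$, for $s=0,\dots,kq$, where $A_s$ has $r$ columns and $B_s$ has $r$ rows.

The even-numbered children encode a word $z\in\{0,1\}^{kq}$. If $z_s=0$, child $2s$ is all false. If $z_s=1$, it has one true variable, namely its first variable from the $\lceil s/q\rceil$-th clause of group $i$. Call the resulting augmented matrix $T_s(z_s)$.

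The augmented matrix of $I$ is then

$$A_0\,G_1(z_1)\cdots G_{kq}(z_{kq})\,B_{kq},\qquad\text{where }G_s(c)=B_{s-1}T_s(c)A_s .$$

For every $z$ this assignment is admissible for $I$, so the product has rank at least $r$. Every $r\times r$ matrix $G_s(c)$ is therefore invertible.

In one round outside $I$, set to true the variables of all clauses not in group $i$. Set all other variables outside $I$ to false. The resulting full assignment $\sigma_z$ is satisfying exactly when every block of $z$ contains a 1.

**Step 4: counting.** Unroll (1) with the main moves prescribed by $\sigma_z$. The unnormalized beliefs $\beta$ that enter $I$ do not depend on $z$. For each of them, the reward $\beta R$ collected in $I$ and the belief $\beta M$ leaving $I$ are linear in the entries of $G(z)$. Hence $U(\sigma_z)=f(G(z))$ for a single expression $f$ of depth $t$ in $d=r^2\le4S^2$ variables.

Take a cube $D$ containing every $G(z)$, and put $H=\prod_\alpha(v^*-\alpha)$, where $\alpha$ ranges over the pieces of $f$. By Lemma 1, $H$ has degree at most $4^{dt}$.

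If $\sigma_z$ is satisfying, (3) shows that some piece equals $v^*$ at $G(z)$. Otherwise every piece is below $v^*$ there. Lemma 2 therefore applies, and gives

$$k\log q\le d\log(2k)+2d^2t\le4S^2\log(2m)+32S^4t .$$

Finally, $k\ge m/(2S)$ and $\log q\ge(\log w)/(4S)$, so the left side is at least $m\log w/(8S^2)$. Rearranging proves the theorem. ∎

### A.4 Proof of Theorem 4

We may assume $S\le m$.

**Step 1: a family of tests.** Put $q=t+2$ and $p=6m4^q$. We claim that there are sets $y^1,\dots,y^p\subseteq[m]$ such that

- (a) if $|Z|\le m/4$, then $y^i\subseteq Z$ for fewer than $12m$ indices $i$;
- (b) if $|x|\ge m/2$, then $y^i\subseteq x$ for at least $12m2^t$ indices $i$.

Form each $y^i$ from $q$ independent uniform draws from $[m]$. The count in (a) has mean at most $6m$, and the count in (b) has mean at least $24m2^t$. By the Chernoff bounds, a given set violates (a) with probability at most $e^{-2m}$, and (b) with probability at most $e^{-3m}$. Since $2^m(e^{-2m}+e^{-3m})<1$, a suitable family exists.

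**Step 2: many different sets of tests are passed.** Cut the POMDP just after the move $x_m$. Let $V(b)$ be the optimal remaining value at belief $b$. Let $U_i(b)$ be the best remaining value when the main moves are prescribed by $y^i$. Each $U_i$ is an expression of depth $t$.

Call a history $\eta$ up to the cut *viable* if some optimal policy reaches it with positive probability. Let $b_\eta$ be its belief and $x(\eta)$ its assignment. Define

$$P_\eta=\{i\in[p]:U_i(b_\eta)=V(b_\eta)\}.$$

We claim that, for every $x$,

$$\{i:y^i\subseteq x\}=\bigcup_{\eta\text{ viable},\ x(\eta)=x}P_\eta . \tag{4}$$

Suppose $i\in P_\eta$ for a viable $\eta$. Take an optimal policy that reaches $\eta$, and replace its continuation there by the best one that plays $y^i$. The policy stays optimal, so soundness gives $y^i\subseteq x(\eta)$.

Conversely, suppose $y^i\subseteq x$. Completeness gives an optimal policy that always plays $(x,y^i)$. Its continuation is optimal at every history $\eta$ that it reaches with positive probability, so $i\in P_\eta$ for any such $\eta$. This proves (4).

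The union in (4) has at most $2^t$ terms. By (b), each $x$ with $|x|\ge m/2$ has a term with $|P_\eta|\ge12m$. By (a), the set $\bigcup_{i\in P_\eta}y^i$ then has more than $m/4$ elements, and it is contained in $x$. A given set $P_\eta$ can therefore serve fewer than $2^{3m/4}$ sets $x$. At least $2^{m-1}$ sets $x$ must be served, so there are at least $2^{m/4-1}$ distinct sets $P_\eta$.

**Step 3: an upper bound on the same count.** For each viable $\eta$, choose $\theta_\eta<V(b_\eta)$ that exceeds $U_i(b_\eta)$ for all $i\notin P_\eta$. Let $D$ be the product of the belief simplex with a nondegenerate compact interval containing every $\theta_\eta$. It has dimension $S$. Consider the expressions

$$f_i(b,\theta)=\max\{U_i(b),\theta\},$$

which have depth $t+1$.

Near $(b_\eta,\theta_\eta)$, we have $f_i=\theta$ for $i\notin P_\eta$, while $f_i$ does not depend on $\theta$ for $i\in P_\eta$. Any pattern occurring there thus determines $P_\eta$. By Lemma 1,

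$$2^{m/4-1}\le\binom pS4^{S(t+1)}\le\Big(\frac{96e\,m\,4^t}{S}\Big)^S4^{S(t+1)} .$$

Put $u=m/S$. Taking logarithms and dividing by $S$ gives $u/4\le12+\log u+4t$. Since $\log u\le u/8+3$, we get $u\le120+32t$. Hence $t\ge m/(32S)-4$. ∎

### A.5 Proof of Theorem 5

In $\Sigma_m$, choosing $z=1$ succeeds with probability $x_y\in\{0,1\}$, and choosing $z=0$ succeeds with probability $1/2$. So every branch of an optimal policy tree has $z=x_y$.

Cut the POMDP just after $x_m$. At most $h=t+2\log m+2$ moves remain. By Lemma 1, the remaining value function has at most $4^{Sh}$ pieces on $[0,1]^S$. Each piece is the value of some continuation policy, and we fix one such policy per piece.

Fix an optimal policy. For each $x\in\{0,1\}^m$, choose a history up to the cut that assigns $x$ and has positive probability under this policy. Let $b_x$ be its belief. Label $x$ by the support of $b_x$ and by a piece that attains the value at $b_x$.

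Suppose $x$ and $x'$ have the same label. The continuation attached to their common piece can be used after both histories without losing optimality. Since the supports agree, the same continuation histories have positive probability in both cases. For every $j$, one of these histories has $y=j$, and soundness forces its value of $z$ to equal both $x_j$ and $x'_j$. Hence $x=x'$.

The labels are therefore distinct, so $2^m\le2^S4^{Sh}$. This gives $m\le S(2t+4\log m+5)$, which proves the theorem. ∎
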